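\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,cite}
\usepackage[capitalise]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xn}{\bm{x}^{\natural}}
\newcommand{\Xn}{\bm{X}^{\natural}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Size--Sample Tradeoff of Semidefinite Regularizers\\ for Highly Sparse Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
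We determine, up to universal constants, how many Gaussian measurements a lifted semidefinite program of a given size needs for real sparse phase retrieval, when the sparsity $s$ and the dimension $n$ satisfy $s\le n^{1/20}$. The programs minimize an arbitrary convex regularizer, chosen without seeing the sensing matrix, subject to the lifted measurement equations. If the regularizer has a semidefinite representation of size $n^k$, where $k\ge4$ is at most a small multiple of $s$, then order $s^2\log n/k$ measurements are necessary for exact recovery. An explicit regularizer attains this bound. In particular, no polynomial-size program of this form improves on the order $s^2\log n$ achieved by two-stage nonconvex methods. The lower bound holds for noiseless data and uses no complexity assumption. In the same range of parameters, we also show that no such relaxation of the sparse eigenvalue problem certifies the restricted isometry property of a Gaussian matrix with fewer rows.
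\end{abstract}

\section{Introduction}
Sparse phase retrieval asks for a vector $\xn\in\R^n$ with at most $s$ nonzero entries, given the magnitudes
\begin{equation}\label{problem}
y_i=|\langle\bm{a}_i,\xn\rangle|,\qquad i=1,2,\cdots,m.
\end{equation}
We work in the standard model, where the $\bm{a}_i$ are independent standard Gaussian vectors. Then $O(s\log(en/s))$ measurements determine $\pm\xn$ stably \cite{EM}.

The known efficient algorithms need many more for general sparse signals. Thresholded Wirtinger flow \cite{CLM}, SPARTA \cite{SPARTA}, CoPRAM \cite{JH} and the stochastic alternating minimization (SAM) method of Cai, Jiao, Lu and You \cite{SAM} all have guarantees at $m=O(s^2\log n)$. The analysis of SAM locates the loss. Its refinement stage terminates at the exact signal with $O(s\log(n/s))$ samples, and the extra factor $s$ is spent on reaching a neighbourhood of the signal.

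Convex relaxation is the natural way to avoid an initialization. The equations \eqref{problem} are linear in $\Xn=\xn(\xn)^T$ \cite{CSV}, so one can minimize a convex penalty that favours sparse matrices of rank one. The combination of the trace and the $\ell_1$-norm \cite{CPRL,LV} again leads to $s^2\log n$ samples. Li and Voroninski \cite{LV} showed that the quadratic dependence is necessary for that program, up to logarithms. Oymak et al.\ \cite{OJFEH} extended this to general combinations of the separate norms for sparsity and rank. Penalties that treat the two structures jointly can be statistically better, but the tight ones are hard to compute \cite{ROV}. This leaves the following question: does \emph{some} small semidefinite program, perhaps unlike any proposed so far, need far fewer than $s^2\log n$ samples? More generally, in the spirit of \cite{CJ}, how does the sample size depend on the size of the program?

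There is evidence that the quadratic barrier is real. Brennan and Bresler \cite{BB} derived it for a noisy model from a variant of the planted clique conjecture, and Arpino and Venkataramanan \cite{AV} proved lower bounds for low-degree polynomials. For the related problem of sparse PCA there are lower bounds for the basic semidefinite relaxation \cite{KNV} and for the sum-of-squares hierarchy \cite{MW,PR}, as well as memory--sample tradeoffs \cite{GHPS}. None of these is an unconditional statement about all semidefinite programs of a given size. Statements of that kind were obtained by Lee, Raghavendra and Steurer \cite{LRS} for worst-case instances of combinatorial problems. For linear programs there are stronger worst-case bounds \cite{KMR}, and bounds for random constraint satisfaction \cite{BCR}. We know of no earlier lower bound for arbitrary semidefinite representations on Gaussian instances of sparse phase retrieval.

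\paragraph*{Our contributions.}
We answer both questions for $s\le n^{1/20}$ and for regularizers that do not depend on the sensing matrix. For $4\le k\le c_0s$, the best regularizer of size $n^k$ needs
\[
m\asymp\frac{s^2\log n}{k}
\]
measurements (\cref{cor:tradeoff}). This law runs from polynomial size at $m\asymp s^2\log n$ to size $n^{\Theta(s)}$ at $m\asymp s\log n$. Below the threshold, for a random signal with equal magnitudes, there is with high probability a matrix orthogonal to the truth that fits every measurement exactly and has no larger penalty (\cref{thm:lower}). The same argument applies to higher-order relaxations of the least squares problem (\cref{thm:ls}) and to certificates of the restricted isometry property (\cref{cor:rip}).

The lower bound views a candidate signal as a list of $s$ pointers into the columns of the sensing matrix. The relevant slack matrix is then a pattern matrix as in \cite{LRS,KMR}, with the roles of instances and solutions exchanged, so that the random table being pointed into is the Gaussian instance itself. A small program would give a low-degree sum-of-squares identity in $s$ Gaussian columns. We contradict it with a distribution of $s$ columns that fits the data exactly, while any few of them have a density of moderate size. Exponential bounds require more than the degree reduction of \cite{LRS}. We replace Gram factors one block at a time, and control each step by the entropy argument used for quantum random access codes \cite{Nayak}. As we recall it, a blockwise recursion of a similar kind underlies the recent bound for matchings in \cite{OpenAI}. We claim no priority for that device, and prove the version we need in full. The upper bound adapts the subsampling idea behind subexponential algorithms and certificates for sparse PCA \cite{DKWB,DKNS}.

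\paragraph*{Organization.}
Section 2 defines the class of programs and our regularizer. The results are stated in Section 3, and their scope is discussed in Section 4. Section 5 contains the proofs.

\paragraph*{Notations.}
We write $[n]=\{1,\cdots,n\}$, and $\odot$ is the entrywise product. The symmetric and the positive semidefinite matrices of order $r$ are denoted by $\Sym^r$ and $\Sym^r_+$. A norm without subscript is the Euclidean or Frobenius norm. For $I\subseteq[n]$, $\bm{D}_I$ is the coordinate projection onto $I$. The letters $C,c$ denote positive universal constants that may change from line to line. The sensing matrix $\bm{A}=[\bm{a}_1\cdots\bm{a}_m]^T\in\R^{m\times n}$ has i.i.d.\ $\mathcal{N}(0,1)$ entries, and
\[
\cA(\bm{X})=\big(\bm{a}_i^T\bm{X}\bm{a}_i\big)_{i=1}^m,\qquad\bm{X}\in\Sym^n.
\]
Thus \eqref{problem} reads $\cA(\Xn)=\bm{y}\odot\bm{y}$.

\section{Semidefinite Programs for Sparse Phase Retrieval}

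\subsection{Regularizers and Their Size}
A \emph{regularizer} is a convex function $R:\Sym^n\to\R\cup\{+\infty\}$. It defines the program
\begin{equation}\label{program}
\mathop{\mathrm{minimize}}_{\bm{X}\in\Sym^n}\ R(\bm{X})\qquad\text{subject to}\quad\cA(\bm{X})=\bm{y}\odot\bm{y}.
\end{equation}
Side constraints such as $\bm{X}\succeq0$ are included in $R$. We say that \eqref{program} \emph{recovers} $\xn$ if $\Xn$ is its unique minimizer.

\begin{definition}\label{def:size}
A set $\cK$ in a Euclidean space has \emph{size at most $r$} if
\[
\cK=\{\bm{\xi}:\ \text{there is }\bm{z}\text{ with }(\bm{\xi},\bm{z})\in\mathcal{L}\text{ and }\bm{F}(\bm{\xi},\bm{z})\succeq0\}
\]
for an affine subspace $\mathcal{L}$ and an affine map $\bm{F}$ into $\Sym^r$. A regularizer has size at most $r$ if its epigraph does.
\end{definition}

This is the usual semidefinite extension complexity \cite{GPT}. The auxiliary variables and linear equations are not counted, the coefficients are arbitrary real numbers, and no symmetry is assumed. Linear and second-order cone constraints are special cases. The programs of \cite{CSV,CPRL,LV} have size $O(n^2)$.

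\subsection{A Regularizer from Random Batches of Coordinates}
Fix an integer $q\in[1,s]$ and put $\rho=s/q$. Suppose that $\bm{x}$ is supported in a set $S$ with $|S|=s$, and let $I,J$ be independent uniform $q$-subsets of $S$. Then $\rho\bm{D}_I\bm{x}$ and $\rho\bm{D}_J\bm{x}$ are independent unbiased estimates of $\bm{x}$. We retain only the linear consequences of this fact.

Let $\mathcal{C}_q$ be the set of $\bm{X}\in\Sym^n$ for which there are matrices $\bm{X}^{IJ}\in\Sym^n_+$, indexed by pairs of $q$-subsets of $[n]$, with
\begin{equation}\label{cone}
\bm{X}=\sum_{I,J}\bm{X}^{IJ}=\rho\sum_{I,J}\bm{D}_I\bm{X}^{IJ}=\rho\sum_{I,J}\bm{X}^{IJ}\bm{D}_J=\rho^2\sum_{I,J}\bm{D}_I\bm{X}^{IJ}\bm{D}_J.
\end{equation}
Taking $\bm{X}^{IJ}=\binom{s}{q}^{-2}\bm{x}\bm{x}^T$ for $I,J\subseteq S$, and zero otherwise, shows that $\bm{x}\bm{x}^T\in\mathcal{C}_q$. Define
\begin{equation}\label{Rq}
R_q(\bm{X})=\sum_{j=1}^n\norm{\bm{X}\bm{e}_j}\quad\text{if }\bm{X}\in\mathcal{C}_q,\qquad R_q(\bm{X})=+\infty\quad\text{otherwise}.
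\end{equation}
For $n\ge2$, its size is at most $n\binom{n}{q}^2+n(n+1)+1\le n^{2q+2}$.

\section{Theory}

\subsection{Lower Bounds for All Regularizers}
Fix a unit vector $\bm{v}\in\R^s$, and let $\alpha=\norm{\bm{v}}_\infty^2\ge1/s$. Let $\cX(\bm{v})$ be the law of the vector in $\R^n$ obtained by placing $v_1,\cdots,v_s$ at uniformly random distinct positions. The lower bounds assume that $k$ is an integer and
\begin{equation}\label{assume}
s\le n^{1/20},\qquad1\le k\le\frac{c_0}{\alpha},\qquad m\le m_0:=\frac{c_0\log n}{k\alpha^2},
\end{equation}
where $c_0>0$ is a sufficiently small universal constant. If the entries of $\bm{v}$ have equal magnitudes, then $m_0=c_0s^2\log n/k$.

\begin{theorem}[Spurious solutions]\label{thm:lower}
Assume \eqref{assume}. Let $\xn\sim\cX(\bm{v})$ be independent of $\bm{A}$, and let $\bm{y}=|\bm{A}\xn|$. Let $R$ be any regularizer of size at most $n^k$. It may depend on $n,m,\bm{v}$ and (measurably) on $\bm{y}$, but not otherwise on $\bm{A}$ or $\xn$. Then with probability at least $1-3/m_0$ there is $\bm{X}\succeq0$ with
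\[
\cA(\bm{X})=\bm{y}\odot\bm{y},\qquad R(\bm{X})\le R(\Xn),\qquad\tr\bm{X}=1,\qquad\bm{X}\xn=\bm{0}.
\]
On this event, \eqref{program} does not recover $\xn$.
\end{theorem}

The reason is that a small relaxation fits all plausible data at once. Put
\[
\cB=\{\bm{b}\in\R^m:\ b_i\ge1/n\text{ for all }i,\ \ \norm{\bm{b}}^2\le10m_0\}.
\]

\begin{theorem}\label{thm:fit}
Assume \eqref{assume}. Let $\cK\subseteq\Sym^n$ be a fixed set of size at most $2n^k$ such that $\bm{x}\bm{x}^T\in\cK$ with probability at least $n^{-1/2}$ for $\bm{x}\sim\cX(\bm{v})$. Then $\cA(\cK)\supseteq\cB$ with probability at least $1-\exp(-n^{1/7})$.
\end{theorem}

The restricted isometry property (RIP) underlies the local analysis of SAM. For $m\ge Cs\log n$, with high probability, $\norm{\bm{A}\bm{x}}^2/m\in[0.9,1.1]$ for all $s$-sparse unit vectors $\bm{x}$ \cite{FR}. Small relaxations cannot certify this.

\begin{corollary}\label{cor:rip}
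Assume \eqref{assume} with $\alpha=1/s$. Let $\cK$ be a fixed set of size at most $n^k$ that contains $\bm{x}\bm{x}^T$ for every $s$-sparse unit vector $\bm{x}$. With probability at least $1-\exp(-n^{1/7})$,
\[
\inf_{\bm{X}\in\cK}\frac1m\tr(\bm{A}^T\bm{A}\bm{X})\le\frac1n,\qquad\sup_{\bm{X}\in\cK}\frac1m\tr(\bm{A}^T\bm{A}\bm{X})\ge3\sqrt{\frac{m_0}{m}}\ge3.
\]
\end{corollary}
\begin{proof}
The constant vectors with entries $1/n$ and $3\sqrt{m_0/m}$ belong to $\cB$.
\end{proof}

The second quantity is the value of the corresponding relaxation of sparse PCA on pure noise. A tradeoff of this shape for RIP certification was obtained for low-degree polynomials in \cite{DKWBrip}.

One can also lift to higher moments, or to arbitrary features of $\bm{x}$, and relax the least squares problem. This is the model of \cite{LRS}.

\begin{theorem}[Arbitrary lifts]\label{thm:ls}
Assume \eqref{assume}, and fix $\bm{y}\in\R^m$ with $\sum_iy_i^4\le10m_0$. Fix a map $\Phi$ from $\R^n$ to a Euclidean space, and a set $\cK$ of size at most $2n^k$ such that $\Phi(\bm{x})\in\cK$ with probability at least $n^{-1/2}$ for $\bm{x}\sim\cX(\bm{v})$. Suppose that for each $\bm{A}$ an affine function $\ell_{\bm{A}}$ satisfies
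\[
\ell_{\bm{A}}(\Phi(\bm{x}))=\sum_{i=1}^m\big(\langle\bm{a}_i,\bm{x}\rangle^2-y_i^2\big)^2\quad\text{for all $s$-sparse unit vectors }\bm{x}.
\]
Then $\inf_{\cK}\ell_{\bm{A}}\le1/n$ with probability at least $1-\exp(-n^{1/7})$.
\end{theorem}

Such a relaxation therefore reports an almost perfect fit to data that are unrelated to $\bm{A}$.

\subsection{Exact Recovery and the Tradeoff}
The upper bound needs no restriction on the sparsity or on the magnitudes.

\begin{theorem}[Recovery guarantee]\label{thm:upper}
There is a universal constant $C_1$ with the following property. Let $n\ge2$, $1\le q\le s\le n$ and $m\ge C_1s^2\log n/q$. With probability at least $1-2n^{-2}$, the program \eqref{program} with $R=R_q$ recovers all $s$-sparse vectors simultaneously.
\end{theorem}

Let $m^*(n,s,k)$ be the least $m$ for which some regularizer of size at most $n^k$ recovers each $s$-sparse unit vector with probability at least $1/2$.

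\begin{corollary}[Size--sample tradeoff]\label{cor:tradeoff}
There is a universal constant $C_2$ such that, for $s\le n^{1/20}$ and every integer $k$ with $4\le k\le c_0s$,
\[
c_0\,\frac{s^2\log n}{k}\le m^*(n,s,k)\le C_2\,\frac{s^2\log n}{k}.
\]
\end{corollary}
\begin{proof}
Apply \cref{thm:lower} with $\alpha=1/s$. Since $m_0\ge s\log n>6$, the recovery probability averaged over $\cX(\bm{v})$ is below $1/2$ whenever $m\le m_0$. For the upper bound, apply \cref{thm:upper} with $q=\lfloor(k-2)/2\rfloor\ge k/5$.
\end{proof}

\section{Discussions}

\paragraph{Noise and initialization.}
Let $\cK$ be as in \cref{cor:rip}. \cref{thm:fit} still applies after the rows and columns on the true support are set to zero. Hence, with high probability, every $\widehat{\bm{X}}\in\cK$ with $\cA(\widehat{\bm{X}})\in\cB$ has a counterpart in $\cK$ that has the same fitted values and is orthogonal to $\Xn$. No function of the fitted values separates the two. This includes losses for noisy data and the spectral objective $\sum_iy_i^2\bm{a}_i^T\bm{X}\bm{a}_i$.

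\paragraph{Tuning.}
By a union bound, the set in \cref{thm:fit} may be selected after seeing $\bm{A}$ from any fixed family of $\exp(n^{1/8})$ sets that satisfy its hypotheses.

\paragraph{Limitations.}
The results are not lower bounds for all polynomial-time algorithms. They do not cover nonconvex iterations such as SAM, regularizers built freely from $\bm{A}$, or procedures that post-process an inexact solution. In particular, they do not cover hierarchies that impose products of the measurement equations with other variables as exact constraints; for such lifts we prove only the least squares statement of \cref{thm:ls}. The exponent $1/20$ has not been optimized, but our argument does not reach $s$ close to $\sqrt n$.

\section{Proofs}
The key lemmas are in \cref{sec:key}, and the theorems are proved in the four subsections that follow. Standard facts are collected in \cref{sec:support}.

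\subsection{Key Lemmas}\label{sec:key}
Until the proof of \cref{thm:upper} we assume \eqref{assume}. It implies $1\le c_0s\le c_0n^{1/20}$, so taking $c_0$ small makes $n$ larger than any given constant. Set
\[
N=\lfloor n/s\rfloor,\qquad D=100k,\qquad d=2D+4,\qquad w=n^{0.35},\qquad\kappa=n^{0.06},\qquad\zeta=n^{-36k}.
\]
Let $\Sigma=(\zeta\mathbb{Z}\cap[-n,n])^m$. To \emph{round} a vector in $\R^m$ is to replace it by a nearest point of $\Sigma$, with a fixed rule for ties. Let $\mu$ be the law of a rounded standard Gaussian vector; it has full support. We have $m_0\le s^2\log n$ and
\begin{equation}\label{alphabet}
\log|\Sigma|\le38km\log n\le s^2\log^2n.
\end{equation}

A \emph{table} is an array $U=(U_{t,j})_{t\in[s],j\in[N]}$ with entries in $\Sigma$, and $U_t$ is its $t$-th block of $N$ entries. A random table has i.i.d.\ entries with law $\mu$. A \emph{pointer} $\bm{j}\in[N]^s$ selects $U[\bm{j}]=(U_{1,j_1},\cdots,U_{s,j_s})\in\Sigma^s$.

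Expectations on $\Sigma^s$ are under $\mu^{\otimes s}$ unless indicated. A scalar, vector or matrix valued function $g$ on $\Sigma^s$ has the orthogonal decomposition \cite[Section 8.3]{OD}
\begin{equation}\label{ES}
g=\sum_{T\subseteq[s]}g_T,\qquad g_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\E[g\mid u_t,\ t\in T'].
\end{equation}
It has \emph{degree at most $l$} if $g_T=0$ for $|T|>l$, or equivalently if it is a sum of functions of at most $l$ coordinates each. We use the weighted norm
\[
\norm{g}_w^2=\sum_Tw^{2|T|}\,\E\norm{g_T}^2.
\]

The first lemma is where the loss of the signs enters. It produces $s$ columns that fit prescribed magnitudes, although no $d$ of them are very unlikely.

\begin{lemma}[Planted columns]\label{lem:plant}
Let $\bm{b}\in\R^m$ have nonnegative entries and $\norm{\bm{b}}^2\le11m_0$. There is a distribution $\nu$ on $\Sigma^s$ whose marginals satisfy
\begin{equation}\label{marginal}
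\nu_T\le2\kappa^{|T|}\mu^{\otimes T}\qquad\text{for all }|T|\le d.
\end{equation}
Moreover, each point in its support is the rounding of vectors $\bm{g}_1,\cdots,\bm{g}_s\in[-n,n]^m$ with $\big(\sum_tv_tg_{t,i}\big)^2=b_i$ for all $i$.
\end{lemma}
\begin{proof}
Independently for each $i$, choose $z_i=\pm\sqrt{b_i}$ with a uniform sign, and then draw $(g_{t,i})_{t\in[s]}$ from $\mathcal{N}(z_i\bm{v},\bm{I}-\bm{v}\bm{v}^T)$. Call the resulting law $\nu^0$. Under it, $\sum_tv_tg_{t,i}=z_i$ almost surely.

Let $|T|\le d$ and $\theta=\norm{\bm{v}_T}^2$. Then $\theta\le\alpha|T|\le204c_0\le1/2$. Let $L_T$ be the density of $(\bm{g}_t)_{t\in T}$ with respect to the standard Gaussian measure. If $\theta=0$, then $L_T=1$. Otherwise consider the Mehler kernel
\[
\Lambda_\tau(z,u)=\frac{1}{\sqrt{1-\tau^2}}\exp\Big(\frac{2\tau zu-\tau^2(z^2+u^2)}{2(1-\tau^2)}\Big),
\]
which is the density of $\mathcal{N}(\tau z,1-\tau^2)$ with respect to $\mathcal{N}(0,1)$. Given $z_i$, row $i$ has density $\Lambda_{\sqrt\theta}(z_i,u)$, where $u=\theta^{-1/2}\sum_{t\in T}v_tg_{t,i}$. For $u\sim\mathcal{N}(0,1)$ we have $\E\Lambda_{\sqrt\theta}(z,u)\Lambda_{\sqrt\theta}(z',u)=\Lambda_\theta(z,z')$. Averaging over the signs gives
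\[
\E_{\nu^0}L_T=\prod_{i=1}^m\frac{1}{\sqrt{1-\theta^2}}\cosh\Big(\frac{\theta b_i}{1-\theta^2}\Big)\exp\Big(-\frac{\theta^2b_i}{1-\theta^2}\Big)\le\exp\big(\theta^2(m+\norm{\bm{b}}^2)\big),
\]
where we used $\cosh x\le e^{x^2/2}$ and $\theta\le1/2$. The exponent is at most
\[
12\alpha^2dm_0|T|\le2448c_0|T|\log n\le0.005|T|\log n.
\]
By Markov's inequality, $\nu^0(L_T>\kappa^{|T|})\le n^{-0.055|T|}$. Since $s\le n^{0.05}$, these probabilities sum to at most $1/4$ over $1\le|T|\le d$. Also, all entries lie in $[-n,n]$ with probability at least $3/4$.

Condition $\nu^0$ on the event that all entries lie in $[-n,n]$ and $L_T\le\kappa^{|T|}$ for all $|T|\le d$. This event has probability at least $1/2$, so the new marginal on $T$ has density at most $2L_T\bm{1}_{\{L_T\le\kappa^{|T|}\}}\le2\kappa^{|T|}$. Rounding gives $\nu$.
\end{proof}

The next lemma shows that a positive semidefinite function of the table, seen through a random pointer, has a Gram factor whose high-degree part is very small.

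\begin{lemma}[Smooth Gram factors]\label{lem:gram}
Let $\bm{Q}$ map tables to $\Sym^r_+$, with $\E\tr\bm{Q}\ge1$ and $\tr\bm{Q}\le M$ everywhere. Put $\Delta=\log(rM)+s\log(w^2|\Sigma|)$, and assume $sw^2\Delta\le N$. Then there are matrix valued functions $\bm{B}_{\bm{j}}$ on $\Sigma^s$, one for each pointer, such that
\[
\bm{B}_{\bm{j}}(u)\bm{B}_{\bm{j}}(u)^T=\E\big[\bm{Q}(U)\mid U[\bm{j}]=u\big],\qquad\frac{1}{N^s}\sum_{\bm{j}}\norm{\bm{B}_{\bm{j}}}_w^2\le e\cdot\E\tr\bm{Q}.
\]
\end{lemma}
\begin{proof}
Let $\phi_0=1,\phi_1,\cdots,\phi_{|\Sigma|-1}$ be an orthonormal basis of $L^2(\mu)$. Define the row vector $\bm{\psi}=(1,\phi_1/w,\cdots,\phi_{|\Sigma|-1}/w)$ and the matrices
\[
\bm{V}_t=\bm{I}_r\otimes\bm{\psi}(u_1)\otimes\cdots\otimes\bm{\psi}(u_t).
\]
For $t=0,\cdots,s$ we construct a positive semidefinite matrix $\bm{G}_t$ of order $r|\Sigma|^t$. It depends only on $j_1,\cdots,j_t$ and $U_{>t}=(U_{t+1},\cdots,U_s)$, and for all $u_1,\cdots,u_t$ it satisfies
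\begin{equation}\label{invariant}
\bm{V}_t\bm{G}_t\bm{V}_t^T=\E\big[\bm{Q}\mid U_{1,j_1}=u_1,\cdots,U_{t,j_t}=u_t,\ U_{>t}\big].
\end{equation}

Start with $\bm{G}_0=\bm{Q}$. Given $\bm{G}_{t-1}$, fix $U_{>t}$ and average over $U_t$ to define
\[
\overline{\bm{G}}=\E\bm{G}_{t-1},\qquad\bm{H}(u_t)=\E[\bm{G}_{t-1}\mid U_{t,j_t}=u_t].
\]
Expand $\bm{H}(u_t)^{1/2}=\sum_l\phi_l(u_t)\bm{C}_l$. With $\bm{e}_0,\bm{e}_1,\cdots$ the standard basis of $\R^{|\Sigma|}$, put
\[
\bm{C}=\bm{C}_0\otimes\bm{e}_0+w\sum_{l\ge1}\bm{C}_l\otimes\bm{e}_l,\qquad\bm{G}_t=\bm{C}\bm{C}^T.
\]
Then $(\bm{I}\otimes\bm{\psi}(u_t))\bm{C}=\bm{H}(u_t)^{1/2}$. Hence $\bm{V}_t\bm{G}_t\bm{V}_t^T=\bm{V}_{t-1}\bm{H}(u_t)\bm{V}_{t-1}^T$, which proves \eqref{invariant}.

We now follow the traces. Let $\tau=\tr\overline{\bm{G}}$. Parseval's identity gives $\sum_l\norm{\bm{C}_l}^2=\tau$, so
\begin{equation}\label{trace}
\tr\bm{G}_t=\tau+(w^2-1)\sum_{l\ge1}\norm{\bm{C}_l}^2\in[\tau,w^2\tau].
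\end{equation}
By induction, $\tr\bm{G}_t\le w^{2t}M$ everywhere, and $E_t:=\E_{U_{>t}}\tr\bm{G}_t\ge1$ for every pointer. The sum in \eqref{trace} is the variance of $\bm{H}^{1/2}$. By \cref{lem:entropy}(a),
\[
\sum_{l\ge1}\norm{\bm{C}_l}^2\le\E\norm{\bm{H}^{1/2}-\overline{\bm{G}}^{1/2}}^2\le\Ent(\bm{H}).
\]
The matrix $\bm{G}_{t-1}$ does not depend on $j_t$, and its order times its largest trace is at most $e^\Delta$. Apply \cref{lem:entropy}(b) and (c) to it as a function of the $N$ independent entries of $U_t$. This yields
\[
\frac1N\sum_{j_t}\tr\bm{G}_t\le\tau+\frac{w^2}{N}\,\tau\log\frac{e^\Delta}{\tau}.
\]
The right side is concave in $\tau$, and the mean of $\tau$ over $U_{>t}$ is $E_{t-1}\ge1$. Therefore
\[
\frac1N\sum_{j_t}E_t\le\Big(1+\frac{w^2\Delta}{N}\Big)E_{t-1}\le\Big(1+\frac1s\Big)E_{t-1}.
\]
So the average of $\tr\bm{G}_s$ over all pointers is at most $e\cdot\E\tr\bm{Q}$.

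Finally let $\bm{B}_{\bm{j}}=\bm{V}_s\bm{G}_s^{1/2}$. The Gram identity is \eqref{invariant} with $t=s$. The weights in $\norm{\cdot}_w$ cancel the factors $1/w$ in $\bm{V}_s$, so $\norm{\bm{B}_{\bm{j}}}_w^2=\tr\bm{G}_s$.
\end{proof}

Together, the two lemmas exclude small factorizations on any set of tables that is not extremely rare.

\begin{lemma}\label{lem:main}
Let $f:\Sigma^s\to[-n^5,n^5]$ have degree at most $4$. Suppose that $f\le-n^{-2}$ on the support of a distribution $\nu$ satisfying \eqref{marginal}. Let $\cJ\subseteq[N]^s$ have $|\cJ|\ge n^{-1/2}N^s$, and let $\Omega$ be a set of tables. Suppose that there are $\bm{P}_{\bm{j}},\bm{Q}_U\in\Sym^r_+$, with $r\le3n^k$, such that
\begin{equation}\label{approx}
\big|\tr(\bm{P}_{\bm{j}}\bm{Q}_U)-f(U[\bm{j}])\big|\le n^{-29k}\qquad\text{for all }\bm{j}\in\cJ,\ U\in\Omega.
\end{equation}
Then $\Prob(U\in\Omega)<\exp(-n^{1/6})$.
\end{lemma}
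\begin{proof}
Suppose instead that $\omega:=\Prob(U\in\Omega)\ge\exp(-n^{1/6})$.

\emph{Step 1: choosing a pointer.} Let $\overline{\bm{P}}$ be the average of $\bm{P}_{\bm{j}}$ over $\cJ$. Restrict all matrices to its range, and replace them by $\overline{\bm{P}}^{-1/2}\bm{P}_{\bm{j}}\overline{\bm{P}}^{-1/2}$ and $\overline{\bm{P}}^{1/2}\bm{Q}_U\overline{\bm{P}}^{1/2}$. This preserves \eqref{approx} and makes $\overline{\bm{P}}=\bm{I}$. Averaging \eqref{approx} over $\cJ$ then gives $\tr\bm{Q}_U\le2n^5$. Define
\[
\bm{Q}(U)=\frac1\omega\begin{pmatrix}1&\bm{0}\\\bm{0}&\bm{Q}_U/(2n^5)\end{pmatrix}\quad\text{for }U\in\Omega,\qquad\bm{Q}(U)=\bm{0}\quad\text{otherwise}.
\]
Then $1\le\E\tr\bm{Q}\le2$ and $\tr\bm{Q}\le2/\omega$. By \eqref{alphabet}, the quantity in \cref{lem:gram} satisfies $\Delta\le n^{1/6}+Cs^3\log^2n\le2n^{1/6}$. Thus $sw^2\Delta\le2n^{0.92}\le N$, and the lemma applies.

Over $\cJ$, the average of $\norm{\bm{B}_{\bm{j}}}_w^2$ is at most $2e\sqrt n$, and that of $\tr\bm{P}_{\bm{j}}$ is at most $r$. By Markov's inequality we can fix $\bm{j}\in\cJ$ with
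\[
\norm{\bm{B}_{\bm{j}}}_w^2\le17\sqrt n,\qquad\tr\bm{P}_{\bm{j}}\le3r.
\]
Let $h$ be the first row of $\bm{B}_{\bm{j}}$, let $\bm{B}'$ consist of the other rows, and put $g=(2n^5\bm{P}_{\bm{j}})^{1/2}\bm{B}'$. Then
\[
\norm{h(u)}^2=\frac1\omega\Prob\big(\Omega\mid U[\bm{j}]=u\big),\qquad\norm{g(u)}^2=\frac1\omega\E\big[\bm{1}_\Omega\tr(\bm{P}_{\bm{j}}\bm{Q}_U)\mid U[\bm{j}]=u\big].
\]
Consequently
\begin{equation}\label{gh}
\E\norm{h}^2=1,\qquad\E\big|\norm{g}^2-f\norm{h}^2\big|\le n^{-29k},\qquad\norm{h}_w^2\le17\sqrt n,\qquad\norm{g}_w^2\le Cn^{k+5.5}.
\end{equation}

\emph{Step 2: a low-degree function with small mean under $\nu$.} Let $g'$ and $h'$ be the sums of the components of $g$ and $h$ with $|T|\le D$. Define
\[
p=\norm{g'}^2-f\norm{h'}^2,
\]
which has degree at most $2D+4=d$. By the Cauchy--Schwarz inequality,
\[
\E\big|\norm{g}^2-\norm{g'}^2\big|\le2\big(\E\norm{g}^2\big)^{1/2}\big(\E\norm{g-g'}^2\big)^{1/2}\le2w^{-D-1}\norm{g}_w^2,
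\]
and the same holds for $h$. With \eqref{gh} and $|f|\le n^5$ this gives
\[
\E|p|\le n^{-29k}+Cn^{5.15-34k}.
\]
Formula \eqref{ES} shows that $\E|p_T|\le2^{|T|}\E|p|$. Hence, by \eqref{marginal} and $s\kappa\le n^{0.11}$,
\[
\E_\nu p\le\sum_{|T|\le d}2(2\kappa)^{|T|}\,\E|p|\le2(1+2s\kappa)^d\,\E|p|\le n^{d/8}\,\E|p|.
\]
Since $d/8=25k+1/2$, we obtain
\begin{equation}\label{small}
\E_\nu p\le n^{0.5-4k}+Cn^{5.65-9k}\le Cn^{-3}.
\end{equation}

\emph{Step 3: the same mean is large.} On the support of $\nu$ we have $p\ge n^{-2}\norm{h'}^2$. By \eqref{gh}, the constant component of $h$ satisfies
\[
\norm{h_\emptyset}^2\ge1-17\sqrt n\,w^{-2}=1-17n^{-0.2}.
\]
For $1\le|T|\le D$, \eqref{marginal} and \eqref{gh} give
\[
\big(\E_\nu\norm{h_T}^2\big)^{1/2}\le\big(34\sqrt n\,\kappa^{|T|}w^{-2|T|}\big)^{1/2}\le6n^{0.25-0.32|T|}.
\]
There are at most $n^{0.05l}$ sets of size $l$, so these bounds sum to at most $12n^{-0.02}$. The triangle inequality in $L^2(\nu)$ now gives $\E_\nu\norm{h'}^2\ge1/4$. Thus $\E_\nu p\ge n^{-2}/4$, which contradicts \eqref{small}.
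\end{proof}

\subsection{Proof of \cref{thm:fit}}\label{sec:fit}
\begin{proof}
For an injection $\iota:[s]\times[N]\to[n]$ and a pointer $\bm{j}$, put $\bm{x}_{\bm{j}}=\sum_tv_t\bm{e}_{\iota(t,j_t)}$. If $\iota$ and $\bm{j}$ are independent and uniform, then $\bm{x}_{\bm{j}}\sim\cX(\bm{v})$. So we can fix $\iota$ such that
\[
\cJ=\{\bm{j}:\bm{x}_{\bm{j}}\bm{x}_{\bm{j}}^T\in\cK\}
\]
has at least $n^{-1/2}N^s$ elements. Let $U(\bm{A})$ be the table whose entry $(t,j)$ is the rounding of column $\iota(t,j)$ of $\bm{A}$. Its entries are i.i.d.\ with law $\mu$.

Call $\bm{A}$ \emph{bad} if its entries lie in $[-n,n]$ and some $\bm{b}\in\cB$ is not in $\cA(\cK)$. The set $\cA(\cK)$ is nonempty and convex. So in that case there is $\bm{\lambda}$ with $\norm{\bm{\lambda}}_1=1$ and
\begin{equation}\label{separate}
\langle\bm{\lambda},\cA(\bm{X})-\bm{b}\rangle\ge0\qquad\text{for all }\bm{X}\in\cK.
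\end{equation}
Assign one such pair $(\bm{\lambda},\bm{b})$ to each bad matrix. Sort the bad matrices into at most $|\Sigma|^2$ classes according to the roundings of $\bm{\lambda}$ and $\bm{b}$.

Fix a nonempty class. Let $\Omega$ be the set of tables of its members, and let $(\bm{\lambda}^0,\bm{b}^0)$ be the pair of one member. Define
\[
f(u)=\sum_{i=1}^m\lambda_i^0\Big[\Big(\sum_{t=1}^sv_tu_{t,i}\Big)^2-b_i^0\Big].
\]
This function has degree at most $2$. On $[-n,n]^{ms}$ it is bounded by $n^3$, and it is $n^2$-Lipschitz in the maximum norm.

Apply \cref{lem:plant} to $\bm{b}'=\bm{b}^0-\mathrm{sgn}(\bm{\lambda}^0)/n$. This is allowed because $\bm{b}^0\in\cB$ implies $\bm{b}'\ge0$ and $\norm{\bm{b}'}^2\le11m_0$. Before rounding, the planted columns give $f$ the value $\langle\bm{\lambda}^0,\bm{b}'-\bm{b}^0\rangle=-1/n$. Hence $f\le-n^{-2}$ on the support of $\nu$.

For each $U\in\Omega$, choose a member $\bm{A}$ of the class with $U(\bm{A})=U$, together with its pair $(\bm{\lambda},\bm{b})$. By \eqref{separate} and \cref{lem:factor}, there are positive semidefinite matrices of order at most $2n^k+1$ such that
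\[
\tr(\bm{P}_{\bm{j}}\bm{Q}_U)=\langle\bm{\lambda},\cA(\bm{x}_{\bm{j}}\bm{x}_{\bm{j}}^T)-\bm{b}\rangle\qquad\text{for }\bm{j}\in\cJ,
\]
and $\bm{P}_{\bm{j}}$ does not depend on $U$. The selected columns of $\bm{A}$ and the pair $(\bm{\lambda},\bm{b})$ differ entrywise by at most $\zeta$ from $U[\bm{j}]$ and $(\bm{\lambda}^0,\bm{b}^0)$. So the right side differs from $f(U[\bm{j}])$ by at most $Cmsn^2\zeta\le n^{-29k}$. \cref{lem:main} gives $\Prob(U\in\Omega)<\exp(-n^{1/6})$.

Sum over the classes, and add the probability that some entry of $\bm{A}$ is outside $[-n,n]$. By \eqref{alphabet}, the failure probability is at most
\[
|\Sigma|^2\exp(-n^{1/6})+2mn\,e^{-n^2/2}\le\exp(-n^{1/7}).\qedhere
\]
\end{proof}

\subsection{Proof of \cref{thm:lower}}
\begin{proof}
Since $\norm{\xn}=1$, the vector $\bm{y}$ is independent of $\xn$. Condition on $\bm{y}$, so that $R$ is fixed, and let $\bm{x}\sim\cX(\bm{v})$ be an independent copy of $\xn$. Put
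\[
\pi(\xn)=\Prob_{\bm{x}}\big(R(\bm{x}\bm{x}^T)\le R(\Xn)\big).
\]
This is the distribution function of $R(\Xn)$ evaluated at $R(\Xn)$, so $\Prob(\pi(\xn)<\epsilon)\le\epsilon$ for every $\epsilon>0$. Thus $\pi(\xn)\ge2n^{-1/2}$, except with probability $2n^{-1/2}$.

Fix such a signal, let $S$ be its support, and define
\[
\cK=\{\bm{X}\succeq0:\ \tr\bm{X}=1,\ \ \bm{D}_S\bm{X}=\bm{0},\ \ R(\bm{X})\le R(\Xn)\}.
\]
The last condition is void if $R(\Xn)=+\infty$. This set has size at most $n^k+n\le2n^k$. The support of $\bm{x}$ meets $S$ with probability at most $s^2/n\le n^{-1/2}$, so $\Prob_{\bm{x}}(\bm{x}\bm{x}^T\in\cK)\ge n^{-1/2}$.

On $\cK$, the map $\cA$ involves only the columns of $\bm{A}$ outside $S$. Given $(\xn,\bm{y})$, these columns are still i.i.d.\ standard Gaussian. We may therefore replace the columns in $S$ by independent ones and apply \cref{thm:fit}. It gives $\cA(\cK)\supseteq\cB$, except with probability $\exp(-n^{1/7})$.

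It remains to check that $\bm{y}\odot\bm{y}\in\cB$. We have $\Prob(\min_iy_i^2<1/n)\le mn^{-1/2}$. Each $y_i^4$ has mean $3$ and variance $96$, so Chebyshev's inequality gives $\Prob(\sum_iy_i^4>10m_0)\le2/m_0$. Since $m\le m_0\le n^{0.1}\log n$, the total failure probability is at most
\[
(m+2)n^{-1/2}+\exp(-n^{1/7})+2/m_0\le3/m_0.\qedhere
\]
\end{proof}

\subsection{Proof of \cref{thm:ls}}
\begin{proof}
Choose $\iota$, $\cJ$ and $U(\bm{A})$ as in \cref{sec:fit}, with $\Phi(\bm{x})$ in place of $\bm{x}\bm{x}^T$. Let
\[
f(u)=\sum_{i=1}^m\Big[\Big(\sum_{t=1}^sv_tu_{t,i}\Big)^2-y_i^2\Big]^2-\frac1n.
\]
It has degree at most $4$. On $[-n,n]^{ms}$ it is bounded by $n^5$, and it is $n^4$-Lipschitz in the maximum norm. \cref{lem:plant} with $\bm{b}=\bm{y}\odot\bm{y}$ gives a distribution $\nu$ on whose support $f\le-n^{-2}$.

Let $\Omega$ be the set of tables of the matrices $\bm{A}$ with entries in $[-n,n]$ and $\inf_{\cK}\ell_{\bm{A}}>1/n$. For each $U\in\Omega$ choose one such matrix, and apply \cref{lem:factor} to $\ell_{\bm{A}}-1/n$ at the points $\Phi(\bm{x}_{\bm{j}})$, $\bm{j}\in\cJ$. This gives \eqref{approx}, because $n^4\zeta\le n^{-29k}$. By \cref{lem:main}, the failure probability is at most $\exp(-n^{1/6})+2mne^{-n^2/2}\le\exp(-n^{1/7})$.
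\end{proof}

\subsection{Proof of \cref{thm:upper}}
\begin{proof}
For $\bm{W}\in\Sym^n$, let $\norm{\bm{W}}_{(q)}$ be the maximum of $\bm{u}^T\bm{W}\bm{u}'$ over $2q$-sparse unit vectors $\bm{u},\bm{u}'$. Recall that $\rho=s/q$, so the hypothesis reads $m\ge C_1\rho^2q\log n$.

The zero signal is clearly recovered. By homogeneity, consider a unit vector $\bm{x}$ supported in a set $S$ with $|S|=s$. Let $\bm{X}$ be feasible with $R_q(\bm{X})\le R_q(\bm{x}\bm{x}^T)$, and put $\bm{H}=\bm{X}-\bm{x}\bm{x}^T$. We show that $\bm{H}=\bm{0}$ on an event that does not depend on $\bm{x}$. With $\bm{\Pi}=\bm{I}-\bm{x}\bm{x}^T$, write
\[
\bm{H}=\bm{Z}+\bm{x}\bm{g}^T+\bm{g}\bm{x}^T,\qquad\bm{Z}=\bm{\Pi}\bm{X}\bm{\Pi}\succeq0,\qquad\bm{g}=\bm{H}\bm{x}-\tfrac12(\bm{x}^T\bm{H}\bm{x})\bm{x}.
\]

\emph{Step 1: the cross terms.} The inequality between the penalties gives $\sum_{j\notin S}\norm{\bm{H}\bm{e}_j}\le\sum_{j\in S}\norm{\bm{H}\bm{e}_j}$. Hence $\sum_j\norm{\bm{H}\bm{e}_j}\le2\sqrt s\norm{\bm{H}}$, and so
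\[
\norm{\bm{g}}\le\norm{\bm{H}},\qquad\norm{\bm{g}}_1\le3\sqrt s\norm{\bm{H}}.
\]
If a vector $\bm{u}$ is split into blocks of $q$ entries in decreasing order of magnitude, the Euclidean norms of the blocks sum to at most $\norm{\bm{u}}+\norm{\bm{u}}_1/\sqrt q$. This sum is at most $2\sqrt\rho$ for $\bm{x}$, and at most $4\sqrt\rho\norm{\bm{H}}$ for $\bm{g}$. Therefore
\begin{equation}\label{cross}
|\langle\bm{W},\bm{x}\bm{g}^T+\bm{g}\bm{x}^T\rangle|\le16\rho\norm{\bm{W}}_{(q)}\norm{\bm{H}}.
\end{equation}

\emph{Step 2: the positive part.} Take $\bm{X}^{IJ}$ from \eqref{cone}, and put $\bm{Z}^{IJ}=\bm{\Pi}\bm{X}^{IJ}\bm{\Pi}$ and $\bm{E}_I=\rho\bm{D}_{I\setminus S}+\bm{D}_S$. We have $\bm{D}_{I\setminus S}\bm{\Pi}=\bm{D}_{S^c}\bm{D}_I$ and $\bm{D}_{S^c}\bm{\Pi}=\bm{D}_{S^c}$. Comparing the blocks indexed by $S$ and $S^c$, we obtain from \eqref{cone} that
\begin{equation}\label{coneZ}
\bm{Z}=\sum_{I,J}\bm{E}_I\bm{Z}^{IJ}=\sum_{I,J}\bm{Z}^{IJ}\bm{E}_J=\sum_{I,J}\bm{E}_I\bm{Z}^{IJ}\bm{E}_J.
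\end{equation}
Let $I'$ be the union of $I\setminus S$ and a uniform $q$-subset of $S$, and define $J'$ independently in the same way. Then $|I'|,|J'|\le2q$ and $\bm{E}_I=\rho\,\E\bm{D}_{I'}$. Decompose each $\bm{Z}^{IJ}$ into rank-one terms and use the Cauchy--Schwarz inequality twice. By \eqref{coneZ},
\begin{equation}\label{positive}
|\langle\bm{W},\bm{Z}\rangle|\le\rho^2\norm{\bm{W}}_{(q)}\sum_{I,J}\E\sqrt{\tr(\bm{D}_{I'}\bm{Z}^{IJ})\tr(\bm{Z}^{IJ}\bm{D}_{J'})}\le\rho\norm{\bm{W}}_{(q)}\tr\bm{Z}.
\end{equation}

Let $\bm{W}_0=\bm{A}^T\bm{A}/m-\bm{I}$. By \cref{lem:sparse}, $\rho\norm{\bm{W}_0}_{(q)}\le1/2$ with probability at least $1-n^{-2}$, if $C_1$ is large. Since $\cA(\bm{H})=\bm{0}$, we have $\tr\bm{H}=-\langle\bm{W}_0,\bm{H}\rangle$. On this event, \eqref{cross} and \eqref{positive} give
\[
\tr\bm{Z}=\tr\bm{H}-\bm{x}^T\bm{H}\bm{x}\le\tfrac12\tr\bm{Z}+9\norm{\bm{H}}.
\]
So $\tr\bm{Z}\le18\norm{\bm{H}}$. If $\bm{H}\ne\bm{0}$, then $\bm{H}/\norm{\bm{H}}$ belongs to the fixed set
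\[
\mathcal{H}=\big\{\bm{Y}\in\Sym^n:\ \norm{\bm{Y}}=1,\ \ |\langle\bm{W},\bm{Y}\rangle|\le34\rho\norm{\bm{W}}_{(q)}\text{ for all }\bm{W}\big\}.
\]

\emph{Step 3: the kernel of $\cA$ misses $\mathcal{H}$.} We use Mendelson's small-ball method \cite{Mendelson}. Let $\chi(z)=\min\{|z|,1\}$, and let $\bm{a}$ be standard Gaussian. For $\norm{\bm{Y}}=1$, the variable $z=\bm{a}^T\bm{Y}\bm{a}$ has $\E z^2=(\tr\bm{Y})^2+2\ge2$. Gaussian hypercontractivity gives $\E z^4\le81(\E z^2)^2$ \cite{OD}. By the Paley--Zygmund inequality, $\E\chi(z)\ge1/324$. Put
\[
\Xi=\sup_{\bm{Y}\in\mathcal{H}}\Big(\E\chi(\bm{a}^T\bm{Y}\bm{a})-\frac1m\sum_{i=1}^m\chi(\bm{a}_i^T\bm{Y}\bm{a}_i)\Big).
\]
Let $\bm{W}_1=m^{-1}\sum_i\varepsilon_i\bm{a}_i\bm{a}_i^T$, where the $\varepsilon_i$ are independent uniform signs. Symmetrization, the contraction principle \cite{LT} and \cref{lem:sparse} give
\[
\E\Xi\le2\,\E\sup_{\bm{Y}\in\mathcal{H}}\langle\bm{W}_1,\bm{Y}\rangle\le68\rho\,\E\norm{\bm{W}_1}_{(q)}\le C\rho\sqrt{\frac{q\log n}{m}}\le10^{-3}.
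\]
Changing one $\bm{a}_i$ changes $\Xi$ by at most $1/m$. By the bounded differences inequality, $\Xi\le2\cdot10^{-3}<1/324$ with probability at least $1-e^{-cm}\ge1-n^{-2}$. On that event no $\bm{Y}\in\mathcal{H}$ has $\cA(\bm{Y})=\bm{0}$. Hence $\bm{H}=\bm{0}$.
\end{proof}

\subsection{Supporting Lemmas}\label{sec:support}
The following facts are standard. We include short proofs of the first two in the forms used above.

\begin{lemma}[Factorization, cf.\ \cite{GPT}]\label{lem:factor}
Let $\cK$ have size at most $r$, and let $\{\bm{\xi}_j\}$ be a nonempty family of points in $\cK$. There are $\bm{P}_j\in\Sym_+^{r+1}$ with the following property. For every affine function $\varphi$ that is nonnegative on $\cK$, some $\bm{Q}\in\Sym^{r+1}_+$ satisfies $\varphi(\bm{\xi}_j)=\tr(\bm{P}_j\bm{Q})$ for all $j$.
\end{lemma}
\begin{proof}
In \cref{def:size}, replace $\mathcal{L}$ by the affine hull of the feasible pairs $(\bm{\xi},\bm{z})$. Compress $\bm{F}$ to its range at a relative interior point of the feasible set. This range contains the range of $\bm{F}$ at every point of the affine hull. So the feasible set is unchanged, and it is now strictly feasible. Strong duality gives $\varphi(\bm{\xi})=\tr(\bm{F}(\bm{\xi},\bm{z})\bm{Q}')+\beta$ on $\mathcal{L}$, with $\bm{Q}'\succeq0$ and $\beta\ge0$. Fix feasible pairs $(\bm{\xi}_j,\bm{z}_j)$. Take $\bm{P}_j=\mathrm{diag}(\bm{F}(\bm{\xi}_j,\bm{z}_j),1)$ and $\bm{Q}=\mathrm{diag}(\bm{Q}',\beta)$, padded with zeros.
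\end{proof}

For positive semidefinite matrices with $\mathrm{range}(\bm{G})\subseteq\mathrm{range}(\bm{H})$, let
\[
\mathrm{D}(\bm{G}\Vert\bm{H})=\tr(\bm{G}\log\bm{G}-\bm{G}\log\bm{H}-\bm{G}+\bm{H}).
\]
This function is jointly convex \cite{Lindblad}. For a random $\bm{G}\in\Sym^p_+$ on a finite probability space, with mean $\overline{\bm{G}}$, put
\[
\Ent(\bm{G})=\E\,\mathrm{D}(\bm{G}\Vert\overline{\bm{G}})=\E\tr(\bm{G}\log\bm{G})-\tr(\overline{\bm{G}}\log\overline{\bm{G}}).
\]

\begin{lemma}[Matrix entropy]\label{lem:entropy}
The following hold.
\begin{enumerate}
\item[(a)] $\E\norm{\bm{G}^{1/2}-\overline{\bm{G}}^{1/2}}^2\le\Ent(\bm{G})$.
\item[(b)] If $\bm{G}$ is a function of independent variables $u_1,\cdots,u_N$, then $\sum_{j=1}^N\Ent(\E[\bm{G}\mid u_j])\le\Ent(\bm{G})$.
\item[(c)] If $\tr\bm{G}\le M$ everywhere and $\tau=\tr\overline{\bm{G}}$, then $\Ent(\bm{G})\le\tau\log(pM/\tau)$.
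\end{enumerate}
\end{lemma}
\begin{proof}
(a) For scalars, $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Apply this to each pair of eigenvalues of $\bm{G}$ and $\overline{\bm{G}}$. Then sum, with the squared inner products of the corresponding eigenvectors as weights.

(b) Let $\bm{M}_j=\E[\bm{G}\mid u_1,\cdots,u_j]$. Telescoping gives $\Ent(\bm{G})=\sum_j\E\,\mathrm{D}(\bm{M}_j\Vert\bm{M}_{j-1})$. Average both arguments of the $j$-th term over $u_1,\cdots,u_{j-1}$. By independence and joint convexity, that term is at least $\E\,\mathrm{D}(\E[\bm{G}\mid u_j]\Vert\overline{\bm{G}})$.

(c) The eigenvalues of $\bm{G}$ are at most $M$, so $\tr(\bm{G}\log\bm{G})\le\tr\bm{G}\cdot\log M$. Convexity of $x\log x$ gives $\tr(\overline{\bm{G}}\log\overline{\bm{G}})\ge\tau\log(\tau/p)$.
\end{proof}

The last lemma follows from Bernstein's inequality and a net on each coordinate subspace of dimension at most $4q$, as in the usual proof of the RIP.

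\begin{lemma}[{cf.\ \cite[Chapter 9]{FR}}]\label{lem:sparse}
Let $n\ge2$ and $m\ge q\log n$, and let $\bm{W}_0,\bm{W}_1$ be as in the proof of \cref{thm:upper}. For $0<\delta\le1$,
\[
\Prob\big(\norm{\bm{W}_0}_{(q)}>\delta\big)\le2\exp(Cq\log n-cm\delta^2),\qquad\E\norm{\bm{W}_1}_{(q)}\le C\sqrt{\frac{q\log n}{m}}.
\]
\end{lemma}

\section{Conclusion}
For real Gaussian measurements, $s\le n^{1/20}$ and $4\le k\le c_0s$, the best regularizer of semidefinite size $n^k$ that is chosen independently of the sensing matrix solves sparse phase retrieval with $\Theta(s^2\log n/k)$ samples. Within this class, polynomial size gives the same order as the two-stage nonconvex methods, and $O(s\log n)$ samples require size $n^{\Omega(s)}$. It remains open to extend the lower bound to sparsity close to $\sqrt n$, and to relaxations that depend freely on the sensing matrix.

\begin{thebibliography}{99}

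\bibitem{AV} G.~Arpino and R.~Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. In {\em COLT}, 2023.

\bibitem{BB} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. In {\em COLT}, 2020.

\bibitem{BCR} J.~Brown-Cohen and P.~Raghavendra. Extended formulation lower bounds for refuting random CSPs. In {\em SODA}, 2020.

\bibitem{SAM} J.-F. Cai, Y.~Jiao, X.~Lu, and J.~You. Sample-efficient sparse phase retrieval via stochastic alternating minimization. arXiv:2112.07919, 2021.

\bibitem{CLM} T.~T. Cai, X.~Li, and Z.~Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. {\em Ann. Statist.}, 44(5):2221--2251, 2016.

\bibitem{CSV} E.~J. Cand\`es, T.~Strohmer, and V.~Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. {\em Comm. Pure Appl. Math.}, 66(8):1241--1274, 2013.

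\bibitem{CJ} V.~Chandrasekaran and M.~I. Jordan. Computational and statistical tradeoffs via convex relaxation. {\em Proc. Natl. Acad. Sci. USA}, 110(13), 2013.

\bibitem{DKWBrip} Y.~Ding, D.~Kunisky, A.~S. Wein, and A.~S. Bandeira. The average-case time complexity of certifying the restricted isometry property. {\em IEEE Trans. Inform. Theory}, 67(11), 2021.

\bibitem{DKWB} Y.~Ding, D.~Kunisky, A.~S. Wein, and A.~S. Bandeira. Subexponential-time algorithms for sparse PCA. {\em Found. Comput. Math.}, 24, 2024.

\bibitem{DKNS} T.~d'Orsi, P.~K. Kothari, G.~Novikov, and D.~Steurer. Sparse PCA: algorithms, adversarial perturbations and certificates. In {\em FOCS}, 2020.

\bibitem{EM} Y.~C. Eldar and S.~Mendelson. Phase retrieval: stability and recovery guarantees. {\em Appl. Comput. Harmon. Anal.}, 36(3):473--494, 2014.

\bibitem{FR} S.~Foucart and H.~Rauhut. {\em A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

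\bibitem{GHPS} S.~Garg, J.~Hastings, C.~Pabbaraju, and V.~Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. {\em Math. Oper. Res.}, 38(2):248--264, 2013.

\bibitem{JH} G.~Jagatap and C.~Hegde. Sample-efficient algorithms for recovering structured signals from magnitude-only measurements. {\em IEEE Trans. Inform. Theory}, 65(7):4434--4456, 2019.

\bibitem{KMR} P.~K. Kothari, R.~Meka, and P.~Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In {\em STOC}, 2017.

\bibitem{KNV} R.~Krauthgamer, B.~Nadler, and D.~Vilenchik. Do semidefinite relaxations solve sparse PCA up to the information limit? {\em Ann. Statist.}, 43(3):1300--1322, 2015.

\bibitem{LT} M.~Ledoux and M.~Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

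\bibitem{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In {\em STOC}, 2015.

\bibitem{LV} X.~Li and V.~Voroninski. Sparse signal recovery from quadratic measurements via convex programming. {\em SIAM J. Math. Anal.}, 45(5):3019--3033, 2013.

\bibitem{Lindblad} G.~Lindblad. Expectations and entropy inequalities for finite quantum systems. {\em Comm. Math. Phys.}, 39:111--119, 1974.

\bibitem{MW} T.~Ma and A.~Wigderson. Sum-of-squares lower bounds for sparse PCA. arXiv:1507.06370, 2015.

\bibitem{Mendelson} S.~Mendelson. Learning without concentration. {\em J. ACM}, 62(3), 2015.

\bibitem{Nayak} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. In {\em FOCS}, 1999.

\bibitem{OD} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{CPRL} H.~Ohlsson, A.~Yang, R.~Dong, and S.~Sastry. CPRL: an extension of compressive sensing to the phase retrieval problem. In {\em NeurIPS}, 2012.

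\bibitem{OpenAI} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, 2026. (Cited from memory; no result of it is used here.)

\bibitem{OJFEH} S.~Oymak, A.~Jalali, M.~Fazel, Y.~C. Eldar, and B.~Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. {\em IEEE Trans. Inform. Theory}, 61(5):2886--2908, 2015.

\bibitem{PR} A.~Potechin and G.~Rajendran. Sub-exponential time sum-of-squares lower bounds for principal components analysis. In {\em NeurIPS}, 2022.

\bibitem{ROV} E.~Richard, G.~Obozinski, and J.-P. Vert. Tight convex relaxations for sparse matrix factorization. In {\em NeurIPS}, 2014.

\bibitem{SPARTA} G.~Wang, L.~Zhang, G.~B. Giannakis, M.~Ak\c{c}akaya, and J.~Chen. Sparse phase retrieval via truncated amplitude flow. {\em IEEE Trans. Signal Process.}, 66(2):479--491, 2018.

\end{thebibliography}
\end{document}
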